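# Graph Inference from a Random Walk for Linear Chains is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In the graph inference from a random walk for a class $C$ of undirected edge-colored graphs, we watch the colors along a random walk in an unknown graph of $C$. We must find an undirected graph whose random walk gives nearly the same distribution on color strings of a prescribed length. We prove that, unless NP = RP, no randomized polynomial-time algorithm solves this problem for linear chains with two colors, although the smallest linear chain realizing a given string can be found in linear time. This remains true when the answer may be any undirected graph and may have total variation error 0.99. The answer may even carry arbitrary edge weights, provided that its walk starts from the stationary distribution. Conversely, a walk of polynomial length always contains enough information, and polynomial time suffices if NP = RP. The same equivalence follows for cycles, (1,1)-caterpillars and trees of bounded degree 3.

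## 1 Introduction

The *trace* of a walk in an undirected edge-colored graph is the string of colors that the walk sees. If each step is chosen at random, the graph is a Markov chain and the trace is its output. The *graph inference from a random walk for* a class $C$ asks us to observe the output of an unknown graph in $C$ and to find an undirected graph with approximately the same output distribution.

Rudich [20] showed that a Markov chain can be inferred from its output in the limit. Aslam and Rivest [2] looked for efficient algorithms in the undirected case. They put the probabilities aside and asked for the smallest graph in which a given string is the trace of a walk. For linear chains and cycles their problem is solvable in polynomial time [2, 19], and even in linear time [17]. Maruyama and Miyano showed that it is also solvable in linear time for trees [13], but is NP-complete for trees of bounded degree 3 and for (1,1)-caterpillars [14]. These results leave the original question open. The reductions use specially designed walks, and the graphs found by the algorithms need not have the right output distribution.

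Colors seen along a random walk are also studied in scenery reconstruction. Howard [9] proved that the coloring of the nodes of a cycle is determined in the limit. Matzinger and Rolles [15] reconstructed a piece of a random coloring of the line from polynomially many observations, and Nguyen [18] treated unknown graphs with random colors. Finucane, Tamuz and Yaari [6] asked for efficient reconstruction algorithms on finite cycles.

For directed chains, two kinds of hardness results are known. Abe and Warmuth [1] proved hardness, under NP $\ne$ RP, of fitting probabilistic automata over large alphabets to an arbitrary source. When the source itself belongs to the class, the results of Kearns et al. [10] and of Mossel and Roch [16] assume that noisy parities are hard to learn. We know of no earlier hardness result for the output of a linear chain or a tree.

One might therefore expect linear chains to remain easy when the walk is random. We prove that they do not. A polynomial-time algorithm for linear chains with two colors implies NP = RP. The algorithm may answer with an undirected graph of any shape, and the size of the answer is limited only by the running time. Thus the difficulty does not come from minimization. It does not come from lack of data either, since we also show that the problem is solvable in polynomial time if NP = RP.

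The reduction has to generate a random walk in a chain that contains a solution of an NP-complete problem, without knowing the solution. We use three ideas.

1. We encode a 3-coloring so that it can be checked on pairs of positions, while any $k$ positions can be simulated. Such encodings come from zero-knowledge proofs [5, 12], and ours combines the randomizations of [8] and [11]. Broadbent and Grilo [3] used local simulation in a similar spirit for the quantum marginal problem.
2. We write many versions of the encoding along a chain, as small changes in the lengths of long monochromatic runs. They are arranged by an iterated Prouhet partition [21], so that the walk learns almost nothing beyond the simulable information. Iterated constructions of this kind were used for subsequence counts by Dudík and Schulman [4].
3. We use reversibility to show that every undirected graph with nearly the same output has a node from which the whole 3-coloring can be read.

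Section 2 fixes the notation, and Section 3 gives the reduction. Its two lemmas are proved in Sections 4 and 5. Section 6 contains the converse and the consequences for other classes.

## 2 Preliminaries

Colors belong to a fixed finite alphabet containing 0 and 1. The reversal of a string $x$ is $x^R$, and a product of strings is their concatenation. For a signed measure $P$ on a countable set, $\|P\|$ is the sum of the absolute values of its masses. The *distance* between distributions is $\mathrm{dist}(P,P')=\|P-P'\|/2$.

A *graph* is finite, undirected and edge-colored, and has no isolated node. It may have loops, parallel edges and positive rational edge weights. It is *unweighted* if all weights are 1. A *linear chain* is an unweighted path, and its *label* is its string of colors from one end to the other.

The *random walk* in a graph $H$ leaves each node along an incident edge chosen with probability proportional to its weight. The stationary distribution $\pi_H$ is proportional to the total weight at each node. If the walk starts from $\pi_H$, its sequence of nodes and colors has the same distribution as the reversed sequence. We write $\mathrm{Tr}_\ell(H,\rho)$ for the distribution of the first $\ell$ colors when the start node has distribution $\rho$, and put $\mathrm{Tr}_\ell(H)=\mathrm{Tr}_\ell(H,\pi_H)$.

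We use the following standard facts.

**Fact 1**

1. *A random walk on $\{0,\dots,n\}$ started at $i$ reaches $n$ before $0$ with probability $i/n$. It reaches an end in expected time $i(n-i)$, and until then it visits any given node at most $n$ times in expectation.*
2. *In a connected unweighted graph with $n$ edges, the second largest eigenvalue of the walk is $1-\Omega(n^{-2})$. Hence, after a number of steps with distribution $\mathrm{Bin}(n^3,1/2)$, the walk is within $2^{-\Omega(n)}$ of stationarity.*

Color the edge $\{i,i+1\}$ of the integer line by $i \bmod 2$. Every integer meets one edge of each color. A binary string and a start point therefore determine a walk on the line, whose positions we call *heights*. The string and the final height determine the heights as well.

## 3 Inferring a linear chain from a random walk

Let $C$ be a class of connected unweighted graphs. We define GIRW($C$), the graph inference from a random walk for $C$.

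**Instance:** Positive integers $n$ and $\ell$, and access to the trace of a stationary random walk in an unknown graph $G\in C$ with $n$ edges. Reading a color takes one step.

**Problem:** Find a graph $H$ and a start distribution $\rho\le 2^n\pi_H$ such that
$$\mathrm{dist}(\mathrm{Tr}_\ell(H,\rho),\mathrm{Tr}_\ell(G))\le 0.99 .$$

The problem is *solvable in polynomial time* if some randomized algorithm runs in time polynomial in $n$ and $\ell$ and succeeds with probability at least $2/3$ for every $G$.

The graph $H$ need not belong to $C$. The condition on $\rho$ permits the stationary start in every weighted graph, and any start in an unweighted graph with at most $2^{n-1}$ edges. Without such a condition, rapidly increasing weights would let an undirected graph imitate a directed one for $\ell$ steps.

**Example.** Every trace of the chain with label $01110$ is also a trace of the chain with label $010$. So the smallest chain realizing the observed string has at most three edges. No such chain shows the color 1 with the correct frequency $3/5$.

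**Theorem 1** *If the graph inference from a random walk for linear chains with two colors is solvable in polynomial time, then NP = RP. This holds even if $\ell$ is fixed to $n^{200}$.*

We reduce from 3-COLORABILITY [7]. Let $G_0$ be a simple input graph without isolated nodes. Let $k\ge 30$ be a constant, to be chosen later. Constants in asymptotic notation may depend on $k$, and $G_0$ is assumed to be sufficiently large. The construction has three parts.

**(1) The constraints.** Replace each edge of $G_0$ by a path of $2k+1$ edges. Call the middle edge of each path *unequal* and the other edges *equal*. Let $(V,E)$ be the resulting graph, with its edges oriented arbitrarily. A map $V\to\{1,2,3\}$ *respects* an edge if its values at the two ends are equal or unequal according to the type of the edge. Maps respecting all edges correspond to proper 3-colorings of $G_0$.

We introduce variables $c_v\in\{1,2,3\}$ and $g_{v,i},d_{e,i}\in S_3$ for $v\in V$, $e\in E$ and $1\le i\le k+1$. Put $d_{e,0}=\mathrm{id}$. Each edge $e=(u,v)$ has the following constraints:

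- $(e,i)$, for $1\le i\le k+1$: $\quad d_{e,i}=g_{u,i}\,d_{e,i-1}\,g_{v,i}^{-1}$.
- $(e,*)$: the values $c_u$ and $d_{e,k+1}(c_v)$ are equal or unequal according to the type of $e$.

A *slot* is a constraint together with a satisfying assignment to its variables. The slots of one constraint form a *cell*. Two slots *conflict* if they give different values to a common variable. Number the slots $1,\dots,m$. A vector $y\in\{0,1\}^m$ is a *solution* if it selects exactly one slot in each cell and no two selected slots conflict. For a set $S$ of cells, $y|S$ is obtained by setting all entries outside these cells to 0.

Let $\Gamma$ be the group of all families $h=(h_{v,i})$ of elements of $S_3$, where $v\in V$ and $1\le i\le k+1$. Put $h_{v,0}=\mathrm{id}$. The group acts by
$$g_{v,i}\mapsto h_{v,i}\,g_{v,i}\,h_{v,i-1}^{-1},\qquad d_{(u,v),i}\mapsto h_{u,i}\,d_{(u,v),i}\,h_{v,i}^{-1},\qquad c_v\mapsto h_{v,k+1}(c_v).$$
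This preserves every constraint. Hence $\Gamma$ permutes the slots of each cell, acts on $\{0,1\}^m$, and maps solutions to solutions. The action on one cell depends on at most four coordinates of $h$.

**Claim 1** *(a) From a solution we can compute a proper 3-coloring of $G_0$ in polynomial time.*

*(b) From $G_0$ and a set $S$ of at most $k$ cells we can compute in polynomial time a vector $y^S$ with the following property. If $G_0$ is 3-colorable, there is one solution $y^*$ such that $y^*|S\in\Gamma y^S$ for all such $S$.*

**Proof** (a) Put $g_v=g_{v,k+1}\cdots g_{v,1}$. The constraints give $d_{(u,v),k+1}=g_ug_v^{-1}$. Thus $v\mapsto g_v^{-1}(c_v)$ respects all edges.

(b) Let $E_S$ be the set of edges that occur in the constraints of $S$. Since $|E_S|\le k$, each component of $(V,E_S)$ is a tree with at most one unequal edge. We can therefore compute a map $c'$ respecting $E_S$. Let $y^S$ select, in the cells of $S$ only, the slots given by $c'$ and identity permutations. Let $y^*$ be the solution given by identity permutations and a map $c$ respecting all edges.

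On each component of $(V,E_S)$, some permutation of $\{1,2,3\}$ carries $c'$ to $c$. Choose $i_0\in\{1,\dots,k+1\}$ such that $S$ contains no constraint $(e,i_0)$. Let $h_{v,i}$ be the permutation of the component of $v$ for $i\ge i_0$, and the identity for $i<i_0$. In every constraint of $S$, the element $h$ preserves the identity permutations and carries $c'$ to $c$. Hence $hy^S=y^*|S$. □

**(2) The word.** Construct a list $h^{(0)},\dots,h^{(b-1)}\in\Gamma$ such that any $4k$ coordinates of a uniformly chosen member are independent and uniform. A list of polynomial size is obtained as usual. Identify the set $S_3$ with $\mathbb F_2\times\mathbb F_3$, evaluate independent random polynomials of degree less than $4k$ over fields of characteristic 2 and 3, and keep one coordinate of each value. By repeating the list we may assume $b\ge m$.

Put $r=300k^3$ and $L=b^r$. For $0\le l<L$, let $s(l)$ be the sum of the base-$b$ digits of $l$, reduced modulo $b$. We define words whose letters are vectors in $\{0,1\}^m$. With $N_i=(2L^3+L)^i$, and $\mathbf 0$ the zero vector, let
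$$W_0(y)=y,\qquad W_{i+1}(y)=\mathbf 0^{L^3N_i}\ \prod_{l=0}^{L-1}W_i\bigl(h^{(s(l))}y\bigr)\ \mathbf 0^{L^3N_i}.$$
The word $W_i(y)$ has length $N_i$, and each of its letters is $\mathbf 0$ or lies in $\Gamma y$. We write $W(y)=W_k(y)$ and $N=N_k$.

**(3) The chain.** Let $a$ be the least odd integer with $a\ge (Nm)^{10}$. For $y\in\{0,1\}^m$, let
$$B(y)=0\cdot\prod_{j=1}^m\bigl(1^{a+2y_j}\,0^{a-2y_j}\bigr)\cdot 1 .$$
Its length is $D=2ma+2$. Its monochromatic factors are called *runs* and are numbered $0,\dots,2m+1$. The *block* of $y$ is $B(y)^RB(y)$, and its middle node is its *center*. The runs of $B(y)^R$ keep the numbers they have in $B(y)$.

For a word $W$ of length $N$, let $X(W)$ be the linear chain formed by the blocks of $\mathbf 0,W[1],\dots,W[N],\mathbf 0$. Number the blocks $0,\dots,N+1$. The end nodes of blocks are called *stations*, and block $p$ joins stations $p-1$ and $p$. The number of edges is
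$$n=2D(N+2)=O(a^{1.1}).$$

Give the centers height 0. All runs have odd length, so run $i$ alternates between heights $i$ and $i+1$ and leads from one to the other. The centers are exactly the nodes of height 0, and the stations are exactly the nodes of height $2m+2$.

All these parameters are polynomial in the size of $G_0$. When $G_0$ is 3-colorable, we put $X^*=X(W(y^*))$. The next two lemmas are proved in Sections 4 and 5.

**Lemma 1** *There is a randomized algorithm that, given $G_0$ and $T$, outputs a string of length $T$ in time polynomial in $n$ and $T$. If $G_0$ is 3-colorable, the distribution of the string is within $Tn^{7-k/4}$ of $\mathrm{Tr}_T(X^*)$.*

**Lemma 2** *Let $G_0$ be 3-colorable and let $\ell=n^{200}$. Suppose that $\rho\le4^n\pi_H$ and $\mathrm{dist}(\mathrm{Tr}_\ell(H,\rho),\mathrm{Tr}_\ell(X^*))\le0.99$. Then a proper 3-coloring of $G_0$ can be computed from $G_0$ and $H$ in polynomial time.*

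**Proof of Theorem 1** Suppose that an inference algorithm runs in time $T=n^c$ when $\ell=n^{200}$, where $c$ is a positive integer. Take $k=4c+32$. Run the algorithm for $T$ steps on the string of Lemma 1, and apply the procedure of Lemma 2 to its answer. Accept if the result is a proper 3-coloring.

We never accept a graph that is not 3-colorable. If $G_0$ is 3-colorable, the simulated input is within $1/n$ of a true trace of $X^*$, so we accept with probability at least $2/3-1/n$. Hence 3-COLORABILITY is in RP. □

## 4 Simulating the walk without a coloring

We first show that certain weighted counts hardly distinguish $W(y)$ from $W(hy)$. We then show that these counts nearly determine the distribution of the trace.

Let
$$\Lambda=\{e^{-s}: s\in\mathbb C,\ |\mathrm{Im}\,s|\le2\,\mathrm{Re}\,s\}.$$
This set contains 1 and is closed under multiplication. Every $z\in\Lambda$ satisfies $|z|\le1$ and $|1-z|\le3(1-|z|)$, because $1-e^{-s}=s\int_0^1e^{-su}\,du$.

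Let $q\ge1$, let $A_1,\dots,A_q$ be nonempty sets of slots with $\sum_i|A_i|\le k$, and let $z_0,\dots,z_q\in\Lambda$. These data define a *gap sum with $q$ points*,
$$\Psi(W)=\sum_{1\le p_1<\dots<p_q\le|W|}\ \prod_{i=1}^q\prod_{j\in A_i}W[p_i]_j\ \prod_{i=0}^q z_i^{\,p_{i+1}-p_i-1},$$
where $p_0=0$ and $p_{q+1}=|W|+1$.

**Claim 2** *For every gap sum $\Psi$, every $y\in\{0,1\}^m$ and every $h\in\Gamma$,*
$$|\Psi(W(y))-\Psi(W(hy))|\le a^{-4k}.$$

**Proof** For $z,z'\in\Lambda$ and $0\le\sigma<b$, put
$$w_\sigma=(zz')^{L^3}\sum_{l:\,s(l)=\sigma}z^l\,z'^{\,L-1-l}.$$
For a $b$th root of unity $\zeta\ne1$, we have
$$\sum_\sigma\zeta^\sigma w_\sigma=(zz')^{L^3}\prod_{i=0}^{r-1}\ \sum_{d=0}^{b-1}\zeta^d\,z^{db^i}\,z'^{\,(b-1-d)b^i}.$$
Each inner sum vanishes when $z$ is replaced by $z'$. Its modulus is therefore at most $bL|z-z'|\le L^2|z-z'|$. With $u=2-|z|-|z'|$, the whole expression has modulus at most
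$$e^{-L^3u}(3L^2u)^r\le(3r/L)^r.$$
By Fourier inversion, each $w_\sigma$ is within $(3r/L)^r$ of the mean $w$ of these $b$ numbers.

Let $\delta_i$ be the supremum of $|\Psi(W_i(y))-\Psi(W_i(hy))|$ over $y$, $h$ and gap sums with at most $i$ points, and put $\delta_0=0$. Consider a gap sum of $W_{i+1}(y)$ with $q\le i+1$ points. Only points inside the $L$ subwords $W_i(\cdot)$ contribute.

First take the terms whose points all lie in one subword. With $z=z_0^{N_i}$ and $z'=z_q^{N_i}$, their sum is
$$\sum_\sigma w_\sigma\,\Psi\bigl(W_i(h^{(\sigma)}y)\bigr).$$
Replacing every $w_\sigma$ by $w$ changes it by at most $bN^k(3r/L)^r$. Now $\Psi(W_i(y))$ depends only on the entries of $y$ in at most $k$ cells. So its average over the list equals its average over $\Gamma$, and this average is the same for $y$ and $hy$.

Next take the terms whose points lie in several subwords. There are at most $L^k$ ways to assign the points to subwords. Each way contributes a product of at most $k$ gap sums of subwords, multiplied by a number of modulus at most 1 that does not depend on $y$. Each of these gap sums has at most $i$ points. Since $h^{(\sigma)}y$ and $h^{(\sigma)}hy$ lie in one orbit, the product changes by at most $kN^k\delta_i$ when $y$ is replaced by $hy$.

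Using $N\le L^{4k}$, we obtain
$$\delta_{i+1}\le2bN^k(3r/L)^r+kL^kN^k\delta_i\le L^{6k^2}(L^{-r}+\delta_i).$$
Hence $\delta_k\le kL^{6k^3-r}$. The claim follows from $a\le L^{51k}$ and $r=300k^3$. □

A *move* starts at an end of a run, steps into the run, and continues until it next visits either end of that run. For a run of length $d$, let $\nu_d(\tau,\chi)$ be the probability that the move has duration $\tau$ and outcome $\chi$. Here $\chi=1$ means that it crosses the run, and $\chi=0$ that it returns.

**Claim 3** *$\|\nu_{a\pm2}-\nu_a\|\le\epsilon$, where $\epsilon=30/a^2$.*

**Proof** It suffices to show $\|\nu_{d+2}-\nu_d\|\le24/d^2$ for odd $d\ge3$.

Every returning path in the shorter run is also one in the longer run. So the returning parts differ in norm by $1/d-1/(d+2)\le2/d^2$.

Let $U_{d-1}$ be the Chebyshev polynomial of the second kind. The recurrence for hitting times gives
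$$\sum_\tau\nu_d(\tau,1)z^\tau=\frac{z}{U_{d-1}(1/z)}=\frac zd\prod_{j=1}^{(d-1)/2}\frac{z^2\sin^2(j\pi/d)}{1-z^2\cos^2(j\pi/d)} .$$
Conditioned on crossing, $(\tau-1)/2$ is thus a sum of independent geometric variables, one of which has success probability $\sin^2(\pi/d)$. Shifting a geometric distribution by 1 changes it in norm by twice its success probability. Hence shifting $\nu_d(\cdot,1)$ by 2 changes it by at most $2\pi^2/d^3$.

Let $\mu(\tau)$ be the probability that a walk from $d$ first reaches $d+2$ at time $\tau$, without visiting 0. Then $\nu_{d+2}(\cdot,1)=\nu_d(\cdot,1)*\mu$. The measure $\mu$ lives on even times. By Fact 1, it has mass $d/(d+2)$ and first moment at most $2d$. So the crossing parts differ by at most $2/d^2+2\pi^2/d^2$. □

The *lazy walk* on the stations has steps $-1,0,1$ with probabilities $1/4,1/2,1/4$. Let $\kappa_t(x,x')=\kappa_t(x',x)$ be the probability that it goes from $x$ to $x'$ in $t$ steps without visiting $-1$ or $N+1$.

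**Claim 4** *There is a complex measure $\mu_t$ on $\Lambda^3$, of total variation $O(t+1)$, such that for all $0\le x\le x'\le N$,*
$$\kappa_t(x,x')=\int z_1^{\,x}\,z_2^{\,x'-x}\,z_3^{\,N-x'}\,d\mu_t .$$

**Proof** On the whole line, the probability of displacement $d$ is
$$\lambda_t(d)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\theta|d|}\cos^{2t}(\theta/2)\,d\theta .$$
Move the contour to $\theta=\omega+i|\omega|/2$ with $|\omega|\le\pi$. The vertical sides cancel by periodicity. On the new contour, $e^{i\theta}\in\Lambda$ and
$$|\cos(\theta/2)|^2=\tfrac12\bigl(\cos\omega+\cosh(\omega/2)\bigr)\le1 .$$
Thus $\lambda_t(d)$ is the integral of $z^{|d|}$ against a measure on $\Lambda$ that does not depend on $d$ and has total variation at most 2.

Put $u=x+1$, $v=x'-x$ and $w=N+1-x'$. By the reflection principle,
$$\kappa_t(x,x')=\sum_{|j|\le t+1}\Bigl(\lambda_t\bigl(v+2j(u+v+w)\bigr)-\lambda_t\bigl(2u+v+2j(u+v+w)\bigr)\Bigr).$$
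The absolute value of each argument is a combination of $u,v,w$ with nonnegative integer coefficients that do not depend on $x$ or $x'$. The claim follows because $\Lambda$ is closed under multiplication. □

An *episode* is a walk from an end of $X(W)$ until its next visit to either end. Its *record* is its trace followed by a symbol naming the final end. Fix the starting end, and let $P_W$ be the distribution of the record.

**Claim 5** *For the words $W$ of length $N$ there are signed measures $P'_W$ such that:*

*(a) $\|P_W-P'_W\|\le a^{1-k/2}$;*

*(b) each mass of $P'_W$ is a polynomial of degree at most $k$ in the entries of $W$;*

*(c) $\|P'_{W(y)}-P'_{W(hy)}\|\le a^{-k}$ for all $y$ and all $h\in\Gamma$.*

**Proof** Cut the episode into moves, and describe each move by its run number, duration and outcome. Let $e=(e_1,\dots,e_t)$ be the sequence of descriptions. The record is a function of $e$ and the final end, so it suffices to treat the distribution of this pair.

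At a center or an inner station, the two adjacent runs have the same number. The fair choice between them does not appear in $e$, and we call it a *hidden coin*. The other choices of runs do appear in $e$. Let $\omega(e)$ be the product of their probabilities, with $\omega(e)=0$ if consecutive descriptions do not fit together.

The sequence $e$ and the hidden coins determine the block $p_s$ in which move $s$ takes place. If its run number is $2j-1$ or $2j$, put $j_s=j$. The distribution of its duration and outcome is then
$$\nu_a+W[p_s]_{j_s}\,(\nu_{a\pm2}-\nu_a),$$
where the sign is determined by the run number. Moves in runs $0$ and $2m+1$ do not depend on $W$.

Multiply these expressions, expand the product, and average over the hidden coins. We obtain one term for each set $A\subseteq\{1,\dots,t\}$ of *marked* moves, namely those for which the second summand is taken. The term has the form $c(e,A)\,J_W(e,A)$. Here $c(e,A)$ is $\omega(e)$ times the masses of the chosen measures, and does not depend on $W$. The other factor is
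$$J_W(e,A)=\mathbb E\Bigl[I\cdot\prod_{s\in A}W[p_s]_{j_s}\Bigr],$$
where $I$ indicates that the episode finishes exactly at move $t$, at the specified end. The sum of $J_W$ over the two ends is at most 1. Summing over the moves from last to first and using Claim 3, we get
$$\sum_e|c(e,A)|\le\epsilon^{|A|}\tag{1}$$
for fixed $t$ and $A$.

Let $t_0=\lfloor a^{1.4}\rfloor$, and let $P'_W$ consist of the terms with $t\le t_0$ and $|A|\le k$. Then (b) holds.

The chain has $O(a^{0.1})$ ends of runs. By Fact 1, the expected number of remaining moves in an episode is always $O(a^{1.2})$. Repeated use of Markov's inequality gives $\Pr(t>t_0)\le2^{-\Omega(a^{0.2})}$. Since $t_0\epsilon\le a^{-1/2}/2$, inequality (1) bounds the other omitted terms by
$$t_0\sum_{i>k}(t_0\epsilon)^i\le a^{0.9-k/2}.$$
This proves (a).

For (c), we express $J_W(e,A)$ by gap sums. We may assume $A\ne\emptyset$, since otherwise $J_W$ does not depend on $W$. Call the part of an episode between consecutive visits to stations a *tour*. The sequence $e$ determines the division into tours, and also which tours visit a center. A tour stays in one block. If it visits no center, it returns to its station. If it starts at an inner station and visits a center, the hidden coins make it one step of the lazy walk.

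The first and last tours lie in outer blocks, whose letter is $\mathbf 0$. If either contains a marked move, then $J_W=0$. Otherwise, suppose that $q$ tours contain marked moves, and let $A_i$ be the set of slots marked in the $i$th of them. Condition on the hidden coins in these tours and in the first and last tours. Then $J_W$ is an average of expressions that are either zero or of the form
$$\sum_{p_1,\dots,p_q=1}^N\ \prod_{i=1}^q\prod_{j\in A_i}W[p_i]_j\ \prod_{i=0}^q\kappa_{t_i}(x_i,x'_{i+1}).\tag{2}$$
Here $p_i$ is the block of the $i$th marked tour, and the numbers $t_i\le t$ are determined by $e$. We have $x_0,x'_{q+1}\in\{0,N\}$ and $x_i,x'_i\in\{p_i-1,p_i\}$ for $1\le i\le q$, with all these choices fixed by the conditioning.

Split (2) according to the relative order of $p_1,\dots,p_q$, including ties. There are at most $k^k$ parts. In one part, merge the sets $A_i$ of equal points and rename the distinct points $p_1<\dots<p_{q'}$. The stations
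$$0,\ p_1-1,\ p_1,\ p_2-1,\ p_2,\ \dots,\ p_{q'},\ N$$
are in nondecreasing order. Their consecutive differences are, alternately, the exponents in a gap sum and the number 1. By Claim 4, this part is an integral of gap sums against a measure that does not depend on $W$ and has total variation $O(t_0^{k+1})$.

Claim 2 now gives $|J_{W(y)}-J_{W(hy)}|=O(t_0^{k+1}a^{-4k})$. Summing with (1), we bound the norm in (c) by $O(t_0^{k+2}a^{-4k})\le a^{-k}$. □

**Proof of Lemma 1** For each starting end, define
$$\widetilde P=\sum_{|S'|\le k}\ \sum_{S\subseteq S'}(-1)^{|S'\setminus S|}\,P_{W(y^S)},$$
where $S'$ ranges over sets of cells. There are at most $(3m)^k\le a^{k/10}$ terms, and each belongs to a chain that we can construct from $G_0$. So for any string $x$ we can compute the $\widetilde P$-mass of the records beginning with $x$, by multiplying transition matrices.

Suppose that $G_0$ is 3-colorable. The group $\Gamma$ preserves cells, so $W(y^*|S)$ is obtained from $W(y^*)$ by setting the entries outside $S$ to 0. By Claim 5(b), $P'_{W(y^*|S)}$ is a polynomial of degree at most $k$ in the indicator variables of $S$. Möbius inversion gives
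$$P'_{W(y^*)}=\sum_{|S'|\le k}\ \sum_{S\subseteq S'}(-1)^{|S'\setminus S|}\,P'_{W(y^*|S)} .$$
Claims 1(b), 5(a) and 5(c) therefore imply
$$\|\widetilde P-P_{W(y^*)}\|\le3a^{1-0.4k}\le n^{-k/4}.\tag{3}$$

We generate a record one symbol at a time. After a prefix $x$, we choose the next symbol with probability proportional to the positive part of the $\widetilde P$-mass of the extended prefix. If all these numbers are zero, we choose arbitrarily. We abandon the simulation, and output an arbitrary string, if a record becomes longer than $n^3$.

To bound the error, let $u$ be the vector of true masses of the extensions of $x$, and let $v$ be the vector that we use. The distance between the two choices of the next symbol, multiplied by the true mass of $x$, is at most $\|u-v\|$. Summed over all prefixes of one length, this is at most $n^{-k/4}$ by (3). A true record is longer than $n^3$ with probability $2^{-\Omega(n)}$. So one episode is simulated with error at most $2n^{3-k/4}$.

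Generate $T+n^3$ successive episodes, each starting where the previous one finished. Discard a $\mathrm{Bin}(n^3,1/2)$ number of initial colors and output the next $T$, padding if necessary. By Fact 1, the total error is at most $Tn^{7-k/4}$. □

## 5 Recovering a coloring from an inferred graph

We now prove Lemma 2. Recoloring every edge of $H$ whose color is not 0 or 1 cannot increase the distance to $\mathrm{Tr}_\ell(X^*)$. So we assume that $H$ has only these two colors.

A *test* is a real function of the first $2n^3$ symbols of a binary string. Read the string from height 0. It begins with a *safe excursion* if it returns to height 0 within $n^3$ steps, and all heights between the start and the first return lie in $\{1,\dots,2m+1\}$. In $X^*$, a safe excursion from a center meets no station, so it returns to the same center.

Let $f_0$ indicate that the string begins with a safe excursion. For a slot $j$, let $f'_j$ indicate that it begins with a safe excursion that reaches height $2j+1$. Put $\beta=1-1/D$ and $R_j=(2j-1)a+2$, and define
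$$f_j=\frac{(1/R_j-1/D)\,f_0/\beta-f'_j}{1/R_j-1/(R_j+2)} .$$
Then $|f_j|\le n^2f_0$.

In the block of a vector $y$, the nodes of height $2j+1$ nearest to the center are at distance $R_j+2y_j$ from it. By Fact 1, a walk from this center satisfies
$$\mathbb Ef_0=\beta,\qquad \mathbb Ef'_j=\frac1{R_j+2y_j}-\frac1D,\qquad \mathbb Ef_j=y_j,$$
up to errors $2^{-\Omega(n)}$ caused by the time limit.

Let $f_i\circ f_j$ be the value of $f_i$ multiplied by the value of $f_j$ on the string that remains after the first safe excursion. It is 0 if there is no such excursion. From a center of $X^*$, its expectation is the product of the expectations of $f_i$ and $f_j$. For a cell $Z$, put $f_Z=\sum_{j\in Z}f_j$, and fix one cell $Z_0$. The following are called *null tests*:

1. $f_Z-f_{Z_0}$, for each cell $Z$;
2. $f_i\circ f_j$, for conflicting slots $i$ and $j$;
3. $f_0-\beta$;
4. $f_0\circ f_j-\beta f_j$, for each slot $j$.

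Every letter of $W(y^*)$ is $\mathbf 0$ or a solution. So from every center of $X^*$, each null test has expectation at most $2^{-\Omega(n)}$ in absolute value. From at least one center, $f_{Z_0}$ has expectation $1\pm2^{-\Omega(n)}$. There are fewer than $n$ of these tests, and all are bounded by $n^4$.

For a test $f$ and a node $u$ of $H$, let $\overline f(u)$ be the expectation of $f$ on a walk from $u$. For $0\le j\le m$, put $\varphi_j=\overline{f_j}$. Let $Q_j(u,v)$ be the contribution to $\varphi_j(u)$ of the walks whose safe excursion ends at $v$. Then
$$\varphi_j=Q_j1,\qquad \overline{f_i\circ f_j}=Q_i\varphi_j,\qquad |Q_j(u,v)|\le n^2Q_0(u,v),\qquad \varphi_0\le1 .$$

**Claim 6** *Let $\eta=n^{-80}$. There is a nonnegative measure of mass at most 1 on the nodes of $H$ whose integral $[\,\cdot\,]$ satisfies:*

*(a) $[\overline f^{\,2}]=O(\eta)$ for every null test $f$;*

*(b) $[\overline{f_{Z_0}}^{\,2}]\ge1/n-O(\eta)$;*

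*(c) $[Q_0(\varphi_j^2)]=[\varphi_0\varphi_j^2]+O(\eta)$ for every slot $j$.*

**Proof** Given a trace of length $\ell$ and its heights, let $\mathcal T$ be the set of times $t\in[2n^3,\ell-2n^3]$ of height 0. For a quantity $g_t$, put $[g]=\ell^{-1}\sum_{t\in\mathcal T}g_t$. Let $f_t^+$ be the value of a test $f$ on the colors after time $t$, and let $f_t^-$ be its value on the colors before time $t$, read backwards.

First consider the stationary walk in $X^*$ with its true heights. Given the current node, the future and the reversed past are independent walks from it. Each center has stationary probability $1/n$. Hence the mean of $[f^-f^+]$ is, up to $o(\eta)$,
$$M_f=\frac1n\sum_{\text{centers }v}(\mathbb E_vf)^2 .$$
Each summand of $[f^-f^+]$ is bounded by $n^8$ and depends on $4n^3$ consecutive steps. On functions of mean zero, any sum of consecutive powers of the transition matrix has norm $O(n^2)$, by Fact 1. Summing the covariances shows that $[f^-f^+]$ has variance $O(n^{19}/\ell)$.

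Call a trace *typical* if, for some start height, all heights lie in $\{0,\dots,2m+2\}$ and $[f^-f^+]$ is within $\eta$ of $M_f$ for every null test and for $f_{Z_0}$. By Chebyshev's inequality, the trace of $X^*$ is typical with probability $1-o(1)$. So the trace of $(H,\rho)$ is typical with probability at least $0.01-o(1)$.

Next consider the stationary walk $u_0,\dots,u_\ell$ in $H$, and fix a start height. Let $g_t$ be determined by the walk up to time $t$, and let $F_t$ be a fixed function of $u_t$ and the next $2n^3$ steps. Suppose that both are bounded by $n^4$. Along each residue class of $t$ modulo $2n^3$, the terms
$$\mathbf 1_{t\in\mathcal T}\ g_t\,\bigl(F_t-\mathbb E(F_t\mid u_t)\bigr)$$
are martingale differences. By Azuma's inequality, $[gF]$ is within $\eta$ of $[g\,\mathbb E(F\mid u)]$, except with probability
$$O(n^3)\exp\bigl(-\Omega(\eta^2\ell/n^{19})\bigr)=\exp\bigl(-\Omega(n^{21})\bigr).$$
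Since $H$ is undirected, the same statement holds with time reversed and the final height fixed.

Let $u_t^+$ be the last node of the safe excursion starting at time $t$, if there is one. We apply the forward statement on the left below and the backward statement on the right, where $\approx$ means an error of at most $\eta$:
$$[f^-f^+]\approx[f^-\,\overline f(u)],\qquad\qquad [f^-\,\overline f(u)]\approx[\overline f(u)^2],$$
$$[f_0^+\,\varphi_j(u^+)^2]\approx[Q_0(\varphi_j^2)(u)],\qquad [f_0^-\,\varphi_j(u)^2]\approx[\varphi_0(u)\varphi_j(u)^2].$$
We do this for all our tests, all slots, and all start and final heights in $\{0,\dots,2m+2\}$. Starting from $\rho$ multiplies the probability of failure by at most $4^n$, so that probability is still $o(1)$.

Consequently, some walk in $H$ has a typical trace and satisfies all these estimates. Take the measure that puts mass $1/\ell$ on $u_t$ for each $t\in\mathcal T$ of this walk. The first line gives (a) and (b).

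The reversal of a safe excursion is safe. Therefore $[f_0^+\varphi_j(u^+)^2]$ and $[f_0^-\varphi_j(u)^2]$ both sum $\varphi_j^2$ over the last nodes of the safe excursions. They differ by at most two boundary terms, so the second line gives (c). □

**Proof of Lemma 2** We first show that $\varphi_j$ is almost unchanged by a safe excursion in $H$. Put
$$\mathcal E_j(u)=\sum_vQ_0(u,v)\bigl(\varphi_j(u)-\varphi_j(v)\bigr)^2 .$$
Expanding the square and using Claim 6(c), we have
$$[\mathcal E_j]=2\bigl[\varphi_j^2(\varphi_0-\beta)\bigr]-2\bigl[\varphi_j(Q_0\varphi_j-\beta\varphi_j)\bigr]+O(\eta).$$
Claim 6(a) for null tests 3 and 4, with the Cauchy–Schwarz inequality, gives $[\mathcal E_j]=O(n^4\eta^{1/2})=O(n^{-36})$.

For any slots $i$ and $j$,
$$\bigl|\varphi_i(u)\varphi_j(u)-(Q_i\varphi_j)(u)\bigr|=\Bigl|\sum_vQ_i(u,v)\bigl(\varphi_j(u)-\varphi_j(v)\bigr)\Bigr|\le n^2\,\mathcal E_j(u)^{1/2}.$$
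If $i$ and $j$ conflict, null test 2 now yields $[\,|\varphi_i\varphi_j|\,]=O(n^{-16})$. Together with null test 1, this shows that
$$\Delta(u)=\sum_Z\bigl|\overline{f_Z}(u)-\overline{f_{Z_0}}(u)\bigr|+\sum_{i,j\text{ conflicting}}|\varphi_i(u)\varphi_j(u)|$$
satisfies $[\Delta]=O(n^{-15})$.

We have $|\overline{f_{Z_0}}|\le n^3$. By Claim 6(b), the nodes with $|\overline{f_{Z_0}}|\ge1/n$ therefore have measure $\Omega(n^{-7})$. One of these nodes, say $u$, has $\Delta(u)=O(n^{-8})$.

In each cell choose a slot $j$ that maximizes $|\varphi_j(u)|$. Every cell $Z$ has $|\overline{f_Z}(u)|\ge1/(2n)$, so each chosen slot has $|\varphi_j(u)|\ge1/(2nm)$. If two chosen slots conflicted, we would have $\Delta(u)\ge1/(4n^2m^2)\ge n^{-3}/4$, which is impossible. Thus the chosen slots form a solution.

The numbers $\varphi_j(u)$ are computable in polynomial time by dynamic programming over nodes, times, current heights and maximum heights. We make the above choice at every node of $H$, keep a choice without conflicts, and apply Claim 1(a). □

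## 6 Inferring a tree or a cycle from a random walk

The usual analysis of maximum likelihood shows that the obstacle in Theorem 1 is purely computational.

**Theorem 2** *For every class $C$ of connected unweighted graphs, GIRW($C$) can be solved from a trace of length polynomial in $n$ and $\ell$. If NP = RP, it is solvable in polynomial time.*

**Proof** We give the argument for large $n$; for small $n$ it suffices to increase the number of samples and the waiting times by a constant factor. Read $n^2$ strings of length $\ell$, separated by independent waiting times with distribution $\mathrm{Bin}(n^3,1/2)$. By Fact 1, they are within $o(1)$ of independent samples from $P=\mathrm{Tr}_\ell(G)$. Among the $2^{O(n\log n)}$ connected unweighted graphs with $n$ edges, output one that maximizes the likelihood of these strings as independent samples, together with its stationary distribution.

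Suppose that a candidate has distribution $P'$ with $\mathrm{dist}(P,P')>0.99$. Then
$$\sum_x\sqrt{P(x)P'(x)}\le\sqrt{1-0.99^2}<1/2 .$$
Apply Markov's inequality to the square root of the likelihood ratio. The candidate is at least as likely as $G$ with probability at most $2^{-n^2}$. A union bound proves the first assertion.

The likelihood of a candidate is a rational number computable in polynomial time. So a maximizing candidate can be found in polynomial time with an NP oracle. If NP = RP, the oracle can be replaced by a randomized algorithm. □

A *(1,1)-caterpillar* is a linear chain with at most one extra edge attached to each node [14].

**Theorem 3** *Let $C$ be the class of linear chains, cycles, (1,1)-caterpillars, trees of bounded degree 3, or all trees, over a fixed alphabet with at least two colors. Then GIRW($C$) is solvable in polynomial time if and only if NP = RP.*

**Proof** One direction is Theorem 2. For the other, every listed class except the cycles contains the linear chains with two colors, so Theorem 1 applies.

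The stationary walk in the cycle with label $xx^R$ has the same trace distribution as that in the chain with label $x$. We can thus run an algorithm for cycles in the proof of Theorem 1, giving it the size $2n$. Its start distribution is at most $4^n\pi_H$, which Lemma 2 allows. □

## Concluding Remarks

For the smallest graph realizing a walk, linear chains are easy and (1,1)-caterpillars are hard. For the output distribution of a random walk, linear chains with two colors are already hard under randomized reductions, and larger undirected answers do not help. We leave three questions open.

1. Can the output of a linear chain, or of a tree, be learned in polynomial time if the answer may be a directed Markov chain? Our proof says nothing about this case, since Lemma 2 uses reversibility.
2. We made no attempt to optimize $\ell=n^{200}$. What is the smallest trace length for which Theorem 1 holds?
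3. Is GIRW for linear chains solvable in quasi-polynomial time? The size of our chain grows with the running time that it has to defeat, so Theorem 1 does not exclude this.
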